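# On Differentially Private Group Testing When the Specimen Collector Colludes with the Lab

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonen, Langberg, and Sprintson introduced differentially private group testing, in which a lab must find the $d$ infected members of a population of size $n$ up to distortion $\beta$. They assume that the specimen collector hides its random choices from the lab, and their converse permits $1-\delta\approx\beta/d$. We determine how far their results can be taken without this assumption.

With noiseless assays and zero decoding error, the best value of $1-\delta$ is $\frac{\beta(\beta+1)}{d(d+1)}+O(\beta/n)$, however many tests are allowed. Subset retrieval with disclosed coins still achieves $\beta/(2d-\beta)$, so collusion separates the two problems for large $n$. An adaptive scheme attains $\frac{\beta(\beta+1)}{d(d+1)}$ with $O(d\log n)$ tests. For large $d$, $n\ge d^{30}$, and $\beta\le d/4$, attaining even half of this value non-adaptively with zero error takes $\exp(\tilde\Theta(d/\beta))\log n$ tests, where $\tilde\Theta$ hides factors of $\log d$. Finally, independent assay noise improves the optimal $\delta$ of non-adaptive schemes by only $o(1)$ when $d\le n^{0.99}$, the privacy parameter $\varepsilon$ is bounded, and there are $dn^{o(1)}$ tests. For large $\beta$, adaptivity together with a suitable false-negative rate restores $1-\delta\approx\beta/d$.

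## I. Introduction

A participant in a screening program has to trust more than one party. Consider a school in which a nurse mixes the students' specimens and sends the pools to an outside lab. The nurse's worksheet records which vial went where and which vials were replaced by dummies. That worksheet may be audited, subpoenaed, or stored by the lab's own software. It is therefore natural to ask what privacy remains once the lab has read it.

**Private subset retrieval and group testing.** Gonen, Langberg, and Sprintson [1] study two problems under $(\varepsilon,\delta)$-differential privacy [2]. In subset retrieval, a database knows the infected set and releases an approximation of it. In group testing, a specimen collector who does not know the set prepares pools for a lab.

For zero error, $\varepsilon=0$, and $\beta^2\le n$, they prove that both problems obey $1-\delta\le\frac{\beta}{d}\cdot\frac{n}{n-d}$. They nearly match this bound for subset retrieval. For group testing they achieve $1-\delta=\frac{\beta-1}{n-d}$ when $2d\beta^2<n$. Since $\delta$ is large in this regime, $1-\delta$ is the informative quantity.

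**Collusion.** The framework of [1] assumes that the collector and the lab do not collude. We let the collector follow the protocol but disclose all of its random choices. Two sources of privacy remain, both suggested informally in [1]: infected individuals mask one another in a pool, and the assay has noise of its own.

**Contribution.** Let $\kappa=\frac{\beta(\beta+1)}{d(d+1)}$.

1. For noiseless assays, we determine the privacy–accuracy trade-off up to an additive $O(\beta/n)$. At zero error it is $1-\delta\approx\kappa$, roughly the square of what subset retrieval achieves.
2. We prove an exponential adaptivity gap at zero error. For example, let $\beta=\lfloor\sqrt d\rfloor$ and $n=d^{30}$. Then $O(d\log d)$ adaptive tests achieve $\kappa$, while achieving $\kappa/2$ non-adaptively requires $\exp(\Omega(\sqrt d))$ tests, which is superpolynomial in $n$. Without privacy, $O(d^2\log n)$ non-adaptive tests always suffice.
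3. For $d\le n^{0.99}$ and bounded $\varepsilon$, independent assay noise cannot move a non-adaptive scheme a constant beyond the noiseless trade-off unless it uses $dn^{\Omega(1)}$ tests. For large $\beta$, an adaptive scheme with suitable noise achieves $1-\delta\approx\beta/d$ with $O(d\log n)$ tests.

**Related work.** The closest work is [1], and we know of no earlier analysis of its framework under collusion. Secure group testing [3] protects against an eavesdropper who sees a fraction of the results. Private combinatorial group testing [4] uses cryptographic protocols. Our requirement is related in spirit to pan-privacy [5], in which an algorithm's internal state may be exposed.

Several of our tools have established origins. Our first scheme computes a bottom-$k$ sketch [6], [7], and our comparison with subset retrieval uses MinHash [6], [8]. Masked, or "disguised," individuals are standard in group testing converses [9], [10]. Lemma 5 adapts the switching lemma for formulas with few clauses [11] to sets of fixed size. Bounds of the same shape for bounded-width formulas appear in [12], and sensitivity bounds were used to rule out sharp thresholds in [13]. The divergence comparison in Lemma 8 is of a standard type [14]. We prove the versions we need.

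## II. Model and Statement of Results

Let $V$ be a set of $n$ individuals and let $E$ be the family of its $d$-subsets. Put $\operatorname{dist}(a,b)=\max\{|a\setminus b|,|b\setminus a|\}$. Two sets in $E$ at distance 1 are *neighbors*. Throughout, $\beta$ is an integer, $1\le\beta<d\le n/4$, and
$$k=d-\beta,\qquad \kappa=\frac{\beta(\beta+1)}{d(d+1)}.$$
We write $a+v$ and $a-v$ for adding and removing an element. The symbols $c_0,C_0$ denote positive absolute constants.

In a *scheme*, the collector draws coins $\omega$ from a finite set, independently of the infected set $e$. The coins determine pools $T_1,\dots,T_L\subseteq V$ and channels $W_1,\dots,W_L$ from $\{0,1\}$ to a finite alphabet. Let $x_t(e)=1$ if $T_t$ meets $e$, and $x_t(e)=0$ otherwise. The result $Y_t$ is drawn from $W_t(\cdot\mid x_t(e))$ with fresh randomness, which models the assay and is seen by nobody. The lab outputs $\mathcal D(\omega,Y)\subseteq V$, where $Y=Y(e)=(Y_1,\dots,Y_L)$.

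A scheme is *noiseless* if $Y_t=x_t(e)$ for all $t$. In an *adaptive* scheme, $T_t$ and $W_t$ are functions of $\omega$ and $Y_1,\dots,Y_{t-1}$. We take these functions to be defined on all result sequences, so a scheme can be run on a set of any size.

**Definition 1.** A scheme is $(\varepsilon_1,\varepsilon_2,\delta,\beta)_{n,d}$ *collusion-private* if:

- (i) (accuracy) $\Pr[\operatorname{dist}(\mathcal D(\omega,Y(e)),e)\le\beta]\ge1-\varepsilon_1$ for every $e\in E$;
- (ii) (privacy) for all neighbors $e,e'$ and all sets $S$,
$$\Pr[(\omega,Y(e))\in S]\le\exp(\varepsilon_2)\Pr[(\omega,Y(e'))\in S]+\delta.$$

This is Definition 2 of [1] with $\omega$ added to the lab's view. Noise that the collector adds before or after pooling, as in [1], is part of $\omega$. Given $\omega$, each such test is either exact or constant, and a constant test can be replaced by an empty pool. Those schemes therefore count as noiseless here.

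Let $P_e$ be the law of $Y(e)$ given $\omega$. Applying (ii) to the set where $P_e>\exp(\varepsilon_2)P_{e'}$ gives
$$1-\delta\le\mathbb E_\omega\sum_y\min\{P_e(y),\exp(\varepsilon_2)P_{e'}(y)\}.\tag{1}$$
For a noiseless scheme the right side is $\Pr[Y(e)=Y(e')]$. Conversely, (ii) holds with $\varepsilon_2=0$ if the runs on any two neighbors can be coupled, with the same $\omega$, to give equal results with probability at least $1-\delta$.

Our first result gives the trade-off for noiseless assays.

**Theorem 1.** *Every noiseless $(\varepsilon_1,\varepsilon_2,\delta,\beta)_{n,d}$ collusion-private scheme, adaptive or not, satisfies*
$$\delta\ge(1-\varepsilon_1)(1-\kappa)-\frac{2(\beta+1)}{n-d}.$$
*Moreover, for every $\varepsilon_1\in[0,1]$, the parameters $\varepsilon_2=0$ and $\delta=(1-\varepsilon_1)(1-\kappa)$ are achieved by a noiseless non-adaptive scheme, and by a noiseless adaptive scheme with $k\lceil\log_2n\rceil$ tests.*

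The proof is in Section III. The scheme finds the first $k$ infected individuals in a random order.

A database with disclosed coins does much better. It can order all $k$-subsets of $V$ at random and release the first one contained in $e$. Two neighbors then give the same answer with probability
$$\frac{\binom{d-1}{k}}{2\binom dk-\binom{d-1}{k}}=\frac{\beta}{2d-\beta}.$$
The quadratic loss in Theorem 1 is thus specific to pooled tests.

Our second result counts non-adaptive tests at zero error, the setting of all the constructions in [1].

**Theorem 2.** *Let $d\ge10^4$, $n\ge d^{30}$, and $\beta\le d/4$. Every non-adaptive $(0,\varepsilon_2,\delta,\beta)_{n,d}$ collusion-private scheme with $1-\delta\ge d^{-3}$, noiseless or not, has*
$$L\ge\exp\left(c_0\,\frac d\beta\,\ln\Big(1+\frac{\min\{\beta,\ln n\}}{\ln d}\Big)\right)\ln n.$$
*Moreover, for all $n,d,\beta$ and $0<\gamma\le1/2$, there is a noiseless non-adaptive collusion-private scheme with $\varepsilon_1=\varepsilon_2=0$, $1-\delta\ge(1-\gamma)^4\kappa$, and $L\le(d/\gamma)^{C_0d/(\gamma\beta)}\ln n$.*

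The proof is in Section IV. The lower bound is at least $\exp(\Omega(d/\max\{\beta,\ln d\}))\ln n$. If in addition $\min\{\beta,\ln n\}\ge d^{\Omega(1)}$, the bounds match: achieving $1-\delta=\kappa/2$ takes $d^{\Theta(d/\beta)}\ln n$ tests.

The zero-error hypothesis matters. For $0<\gamma<1$, one can discard each individual with probability $\sigma=(1-\gamma)\beta/d$, a familiar device in approximate recovery [15], and identify the remaining infected exactly. This gives $1-\delta=\sigma^2$ and, by a Chernoff bound, $\varepsilon_1\le\exp(-\gamma^2\beta/2)$, using $O(d^2\ln n)$ tests.

Our third result concerns assay noise.

**Theorem 3.** *Let $d\le L\le n$ and*
$$\Gamma=\frac{\ln(n/d)}{\ln(L/d)+\ln\ln n}.$$
*Every non-adaptive $(\varepsilon_1,\varepsilon_2,\delta,\beta)_{n,d}$ collusion-private scheme with $L$ tests and arbitrary channels satisfies*
$$\delta\ge(1-\varepsilon_1)(1-\kappa)-C_0\,\frac{\varepsilon_2+\ln(2+\Gamma)}{\Gamma}.\tag{2}$$
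*If the collector uses no coins, it also satisfies*
$$1-\delta\le\exp\big(1+\varepsilon_2/2-c_0(1-\varepsilon_1)(1-\beta/d)\Gamma\big).\tag{3}$$
*Moreover, for $0<\gamma<1$ there is an adaptive collusion-private scheme with $\varepsilon_1=\varepsilon_2=0$ and*
$$1-\delta\ge\Big(1-3\gamma-\frac{2}{\gamma^2\beta}\Big)\frac\beta d.$$
*It uses $\lceil d/\gamma\rceil$ tests with false-negative rate $(1-\gamma)\beta/d$ and no false positives, followed by $k\lceil\log_2n\rceil$ noiseless tests.*

The proof is in Section V. If $d\le n^{0.99}$ and $L=dn^{o(1)}$, then $\Gamma\to\infty$. Bound (3) involves no collusion. It applies to the after-pooling model of [1] whenever the noise variables of different tests are independent.

Some limit on $L$ is necessary. With false-negative rate $\beta/(2d)$, the $n$ individual tests give $1-\delta=\beta/(2d)$ and $\varepsilon_1\le\exp(-\beta/8)$.

## III. Proof of Theorem 1

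### A. Upper bound on $\delta$

**Lemma 1 (Upper bound of Theorem 1).** *The two schemes asserted in Theorem 1 exist.*

**Proof.** Let $\omega$ be a uniformly random linear order on $V$. Test the pools
$$T(x,S)=\{v:v\le x\}\setminus S,\qquad x\in V,\quad S\subseteq V,\quad |S|<k.$$
Let $a_1<\dots<a_k$ be the first $k$ elements of $e$. Then $a_m$ is the least $x$ for which $T(x,\{a_1,\dots,a_{m-1}\})$ is positive. The lab can therefore output $\{a_1,\dots,a_k\}$, which is at distance $\beta$ from $e$. The adaptive scheme finds each $a_m$ by binary search over $x$.

If $x\ge a_k$, then $T(x,S)$ is positive for every $S$. If $x<a_k$, its result is determined by $a_1,\dots,a_{k-1}$. So the results depend on $e$ only through $a_1,\dots,a_k$.

Two neighbors have the form $g-i$ and $g-j$ with $|g|=d+1$. They give equal results whenever $i$ and $j$ are both among the last $\beta+1$ elements of $g$. This has probability $\kappa$.

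Finally, with probability $\varepsilon_1$, let the collector use only empty pools. This gives $\delta=(1-\varepsilon_1)(1-\kappa)$. ∎

### B. Lower bound on $\delta$

All our lower bounds use the following experiment. Draw $\omega$, a uniform $(d+1)$-subset $g\subseteq V$, and a uniform ordered pair $(i,j)$ of distinct elements of $g$. Let $z$ be the output of the scheme on $g-i$. Let $\mathsf{ok}$ be the event that $\operatorname{dist}(z,g-i)\le\beta$.

**Lemma 2.** *Suppose the scheme satisfies the accuracy condition. Let $R\subseteq g$ be any set determined by $(\omega,g)$, and put*
$$p=\Pr[\mathsf{ok},\ i\in R,\ j\in R\cap z].$$
*Then $\Pr[i,j\in R]\le\kappa+(1-\kappa)\varepsilon_1+2p$.*

**Proof.** Let $r=|R|$. Set $F(0)=0$, and for $r\ge1$ set
$$F(r)=\frac1d\Big(r-1-\frac{\beta(\beta+1)}r\Big)_+=\frac{(r-1-\beta)_+\,(r+\beta)}{rd}.$$
Then $\frac{r(r-1)}{d(d+1)}\le\kappa+\frac r{d+1}F(r)$, so
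$$\Pr[i,j\in R]\le\kappa+\mathbb E[\mathbf 1_{i\in R}F(r)].$$
The function $F$ is nondecreasing and $F(d+1)=1-\kappa$. The complement of $\mathsf{ok}$ therefore contributes at most $(1-\kappa)\varepsilon_1$ to the expectation.

If $\mathsf{ok}$ holds and $i\in R$, then $z$ contains at least $r-1-\beta$ elements of $R-i$. Hence $F(r)\le2|(R-i)\cap z|/d$. Given $(\omega,g,i,z)$, the element $j$ is uniform in $g-i$, so this case contributes at most $2p$. ∎

**Lemma 3 (Lower bound of Theorem 1).** *Every noiseless collusion-private scheme has $1-\delta\le\kappa+(1-\kappa)\varepsilon_1+\frac{2(\beta+1)}{n-d}$.*

**Proof.** Let $R=\{v\in g:Y(g-v)=Y(g)\}$. A pool meets $g$ exactly when it meets $g-i$ or $g-j$. So if $Y(g-i)=Y(g-j)$, induction over the tests shows that the run on $g$ uses the same pools and has the same results. By (1),
$$1-\delta\le\Pr[Y(g-i)=Y(g-j)]\le\Pr[i,j\in R].\tag{4}$$

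Let $z'$ be the output on $g-j$. On the event defining $p$ we have $z'=z$. On that event, $z'\setminus(g-j)$ contains $j$ and has at most $\beta+1$ elements. This set is determined by $(\omega,g-j)$, given which $j$ is uniform among $n-d$ individuals. Hence $p\le(\beta+1)/(n-d)$, and Lemma 2 completes the proof. ∎

## IV. Proof of Theorem 2

### A. Upper bound on $L$

We use a classical fact [16]: there is a family $\mathcal H$ of $O(d^2\ln n)$ pools whose noiseless results determine every infected set of size at most $d$.

**Lemma 4 (Upper bound of Theorem 2).** *The scheme asserted in Theorem 2 exists.*

**Proof.** Let $s=\lceil\gamma\beta\rceil$ and $M=\lceil d^2/\gamma\rceil$. We first construct a family $\mathcal G$ of subsets of $[M]$, called *gates*, such that:

- (a) every set of size at most $k-1$ is disjoint from some gate;
- (b) at least a $1-\gamma$ fraction of the $(k-1+s)$-subsets of $[M]$ meet every gate.

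Define $q$ by $q^s=\gamma/(4d\ln M)$. Take $N=\lceil q^{-(k-1)}d\ln M\rceil$ independent gates, each omitting every element independently with probability $q$. Property (a) fails with probability at most $M^{k-1}M^{-d}<1/2$. The expected fraction of $(k-1+s)$-sets that miss some gate is at most $Nq^{k-1+s}\le\gamma/2$, so (b) fails with probability at most $1/2$. Thus a suitable family exists, with $N\le(d/\gamma)^{O(d/s)}$.

The coins consist of a uniform map $f:V\to[M]$ and an independent uniform permutation of $[M]$, which is applied to the gates. For each *level* $t\in[M]$, each permuted gate $G$, and each $H\in\mathcal H\cup\{\emptyset\}$, test the pool
$$f^{-1}(G\cap[t-1])\ \cup\ \big(H\cap f^{-1}(t)\big).$$
There are $MN(|\mathcal H|+1)$ tests, which is within the claimed bound.

*Accuracy.* If the test $(t,G,\emptyset)$ is negative, the tests $(t,G,H)$ determine $e\cap f^{-1}(t)$. The lab outputs the union of all sets learned in this way. By (a), it learns every level that is preceded by at most $k-1$ infected individuals. The output is therefore always a subset of $e$ of size at least $k$.

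*Privacy.* Consider neighbors $g-i$ and $g-j$. The map $f$ is injective on $g$ with probability at least $1-\gamma$. Condition on this, and let $a$ consist of the $k-1+s$ elements of $g$ with the lowest levels. Then $i,j\notin a$ with probability
$$\frac{(\beta+2-s)(\beta+1-s)}{d(d+1)}\ge(1-\gamma)^2\kappa.$$
Given $f$, the set $f(a)$ meets every permuted gate with probability at least $1-\gamma$, by (b).

Suppose all these events occur. A pool of level at most $\max f(a)$ contains neither $i$ nor $j$. A pool of higher level meets $a$. So the two neighbors give equal results. ∎

### B. Lower bound on $L$

We will show that privacy and zero error force a sharp threshold. Some individual must be masked by many $d$-sets but by very few $(k-1)$-sets. The next lemma shows that such a threshold requires many pools. A *transversal* of a family is a set that meets all its members.

**Lemma 5.** *Let $\Lambda\ge2$, and let $\mathcal F$ be a family of at most $\Lambda$ subsets of a set $U$ with $|U|\ge2d$. Suppose $s=\lfloor d/(96\ln\Lambda)\rfloor\ge1$. Let $u_m$ be the probability that a uniform $m$-subset of $U$ is a transversal, and let $\phi_m=\log_2(8/u_m)$. If $d/2\le m\le d$ and $\phi_m\le s/2$, then*
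$$\phi_{m-1}\le(1+2/s)\,\phi_m.$$

**Proof.** Let $a$ be a uniform $m$-subset of $U$. Call $v\in a$ *essential* if some member of $\mathcal F$ meets $a$ exactly in $v$. Let $X$ be a uniform $s$-subset of $a$, and let $c=a\setminus X$, so that $|c|\ge d/4$. Let $\nu$ be the number of essential elements in $X$.

The set $a-v$ is a transversal exactly when $a$ is one and $v$ is not essential. Hence
$$1-u_{m-1}/u_m=\mathbb E[\nu\mid a\text{ is a transversal}]/s.\tag{5}$$
We claim that for every integer $r\ge1$,
$$\Pr[a\text{ is a transversal and }\nu\ge r]\le2^{1-r}.\tag{6}$$

We may assume $r\le s$. Put $M=8r|U|\ln\Lambda/d$. Call $c$ *bad* if it is disjoint from some union of at most $r$ members that has more than $M$ elements. There are at most $\Lambda^r$ nonempty unions of at most $r$ members, so
$$\Pr[c\text{ is bad}]\le\Lambda^r\exp(-|c|M/|U|)\le\Lambda^{-r}\le2^{-r}.$$

Fix a set $c$ that is not bad, and search for the elements of $X$ as follows. Take the first member of $\mathcal F$ that is disjoint from $c$ and from the elements found so far. Query its unqueried elements in a fixed order until one lies in $X$, and repeat. Stop after $r$ finds, when a scan fails, or when no such member remains. At most $r$ members are scanned, all disjoint from $c$, so there are at most $M$ queries.

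If $a$ is a transversal, no scan fails. If no member remains, then $c$ and the found elements form a transversal, which must contain every essential element. So the event in (6) forces $r$ finds.

Now continue querying until all of $U\setminus c$ has been examined. The answer string determines $X$, so it is uniform among the binary strings with $s$ ones. The probability of at least $r$ ones among the first $M$ answers is thus at most
$$\binom sr\Big(\frac{M}{|U\setminus c|}\Big)^r\le\Big(\frac{3s}r\cdot\frac{16r\ln\Lambda}d\Big)^r\le2^{-r}.$$
This proves (6).

By (6), the conditional expectation in (5) is at most $\sum_{r\ge1}\min\{1,2^{1-r}/u_m\}\le\phi_m$. Hence $u_{m-1}\ge u_m(1-\phi_m/s)$. The lemma follows because $-\log_2(1-x)\le2x$ on $[0,1/2]$. ∎

**Lemma 6 (Lower bound of Theorem 2).** *Let $\Psi=\ln(1+\min\{\beta,\ln n\}/\ln d)$. Under the hypotheses of the first part of Theorem 2, $\ln(L/\ln n)\ge c_0\,d\Psi/\beta$.*

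**Proof.** Put $\ell=\ln(n/d)$ and $\mu=\min\{d,\ell\}$. Both are at least $29\ln d$.

*Step 1: removing noise.* Fix $\omega$ of positive probability. If the two output distributions of $W_t$ share a symbol, discard test $t$ and give the decoder that symbol. Otherwise $Y_t$ determines $x_t(e)$, and we give the decoder a fixed symbol from the support of $W_t(\cdot\mid x_t(e))$.

The resulting vector has positive probability under $e$, so it is decoded within distance $\beta$. The new view is a function of the old one, so privacy is preserved. We may thus assume the scheme is noiseless, with discarded pools replaced by empty ones.

*Step 2: consequences of zero error.* A valid output has size at most $2d$, and so is within distance $\beta$ of at most $4^d(n+1)^\beta$ sets in $E$. Thus $2^L4^d(n+1)^{d/4}\ge(n/d)^d$, which gives
$$L\ge\tfrac d2\ln n.\tag{7}$$

Fix $\omega$ and a set $c$ of size $k-1$. Call two individuals outside $c$ *twins* if they lie in the same pools among those disjoint from $c$. We claim that every class $C$ of twins has $|C|\le3\beta+1\le d$.

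Suppose $|C|\ge3\beta+2$. All sets $c\cup J$ with $J\subseteq C$ and $|J|=\beta+1$ give the same output $z$. Accuracy for one such $J$ gives $|z\cap C|\le2\beta+1$. Then another such $J$ is disjoint from $z$, which contradicts accuracy.

Let $b\ge0$ be the largest integer with $\sum_{t\le b}\binom Lt\le\sqrt{n/d}$. By (7), $b<L$. By the claim, at most $\sqrt{nd}$ individuals outside $c$ lie in $b$ or fewer pools disjoint from $c$. With $A=L/(b+1)\ge1$, the maximality of $b$ gives
$$\ell/2\le(b+1)(1+\ln A)\le2L/\sqrt A.$$
Hence $A\le16(L/\ell)^2$.

*Step 3: finding a sharp threshold.* Draw $\omega$ and a uniform $v\in V$, and keep each pool independently with probability $\min\{1,d/(b+1)\}$. Let
$$\mathcal F=\{T-v:\ T\text{ is kept and }v\in T\},\qquad U=V-v,$$
and define $u_m$ as in Lemma 5. We have
$$\mathbb E\,u_d\ge d^{-3},\qquad\mathbb E\,u_{k-1}\le3\exp(-\mu/2),\qquad\mathbb E|\mathcal F|\le16d(L/\ell)^2.$$

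The first bound follows from (4), since $j\in R$ means that $g-j$ meets every pool containing $j$. For the second, condition on $\omega$ and the $(k-1)$-set $c$. Except with probability $2\exp(-\ell/2)$, the individual $v$ lies in more than $b$ pools disjoint from $c$. All of those pools are dropped with probability at most $\exp(-d)$. The third bound follows from $\mathbb E|\mathcal F|\le dA$.

Consequently, the random variable
$$u_d-\frac1{4d^3}\left(\frac{u_{k-1}}{3\exp(-\mu/2)}+\frac{|\mathcal F|}{16d(L/\ell)^2}\right)$$
has expectation at least $1/(2d^3)$. Fix an outcome where it is at least this large. Since $u_d\le1$, this outcome has
$$u_d\ge\frac1{2d^3},\qquad u_{k-1}\le12d^3\exp(-\mu/2),\qquad|\mathcal F|\le64d^4(L/\ell)^2.$$
Using (7), $d\ge10^4$, and $\mu\ge29\ln d$, we obtain
$$\phi_d\le5\ln d,\qquad\phi_{k-1}\ge\mu/2,\qquad|\mathcal F|\le\Lambda:=(L/\ln n)^7.$$

*Step 4: applying Lemma 5.* Let $s=\lfloor d/(96\ln\Lambda)\rfloor$. If $s=0$, then $\ln\Lambda>d/96$, and we are done because $\Psi\le\beta$.

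Otherwise put $x=\beta/s$ and $\Phi=5\exp(4x)\ln d$. If $\Phi\le s/2$, then $\beta+1\le2\beta$ successive applications of Lemma 5 give $\phi_{k-1}\le\Phi$. So in every case $\Phi\ge\min\{s,\mu\}/2$. As $s\le d$, this says
$$\exp(4x)\ge\frac{\min\{s,\ell\}}{10\ln d}.$$

If $s\le\ell$, then $1+\beta/\ln d\le1+10x\exp(4x)\le\exp(14x)$. If $s>\ell$, put $y=\ell/(10\ln d)\ge2.9$. Then $1+\ln n/\ln d=2+10y\le y^4\le\exp(16x)$.

In both cases $x\ge\Psi/16$. Therefore
$$7\ln(L/\ln n)=\ln\Lambda\ge\frac d{192s}\ge\frac{d\,\Psi}{3072\,\beta}.\qquad∎$$

## V. Proof of Theorem 3

### A. Upper bound on $\delta$

**Lemma 7 (Upper bound of Theorem 3).** *The adaptive scheme asserted in Theorem 3 exists.*

**Proof.** Let $M=\lceil d/\gamma\rceil$ and $\sigma=(1-\gamma)\beta/d$. The coins are a uniform map $f:V\to[M]$. Test each bucket $f^{-1}(t)$ with false-negative rate $\sigma$. Order $V$ so that the members of buckets reported positive come first, breaking ties by a fixed order. Then find the first $k$ infected individuals by the binary search of Lemma 1. The output is always at distance $\beta$ from $e$.

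Consider neighbors $c+i$ and $c+j$. Couple the runs so that each bucket meeting $c$ is missed in both or in neither. Let $m$ count the elements of $c$ in missed buckets. Then $\mathbb Em\le(1-\gamma)\beta$ and $\operatorname{Var}m\le\sigma d+\sigma d^2/M\le2\beta$. By Chebyshev's inequality and a union bound, with probability at least $1-2\gamma-2/(\gamma^2\beta)$ we have $m\le\beta-1$ and $f(i),f(j)\notin f(c)$.

On this event, use one further coin to decide whether the bucket of $i$ is missed in the first run and the bucket of $j$ in the second. Both are missed with probability $\sigma$. The first-stage results then agree, and at least $k$ elements of $c$ precede both $i$ and $j$. So the second-stage results agree as well. Multiplying the two probabilities gives the claim. ∎

### B. Lower bound on $\delta$

We now need a quantitative notion of masking. Given $\omega$, assign test $t$ the weight
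$$h_t=1-\sum_y\sqrt{W_t(y\mid0)W_t(y\mid1)}\in[0,1].$$
Let $w(v\mid a)$ be the total weight of the tests whose pools contain $v$ and are disjoint from $a$. In the experiment of Section III-B, for a parameter $K\ge1$, set
$$R=\{v\in g:\ w(v\mid g-v)\le K\}.$$
The next lemma shows that the lab rarely finds members of $R$. Its proof hides a block of individuals at once, which is why $\Gamma$ involves $\ln(L/d)$ rather than $\ln L$.

**Lemma 8.** *For a non-adaptive scheme with $d\le L\le n$, the probability $p$ of Lemma 2 is $O(K/\Gamma)$.*

**Proof.** Fix $\omega$ and let $s=\lceil d/\ln^2n\rceil$. Generate $(g,i,j)$ by choosing uniformly, in turn, a set $c$ of size $d+1-s$, an element $i\in c$, an $s$-set $X\subseteq V\setminus c$, and an element $j\in X$. Put $g=c\cup X$. Note that $|c|\ge3d/4$. Define
$$Z=\{v\notin c:\ w(v\mid c)\le2K\},\qquad B=X\cap Z,\qquad a=g\setminus B.$$
We divide the event defining $p$ into three cases.

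*Case 1: $j\notin Z$.* Let $\tau n$ be the largest size of a pool disjoint from $c$, with $\tau=0$ if there is none. Since $\Pr[\tau>u]\le L\exp(-u|c|)$, we have $\mathbb E\tau\le(1+\ln L)/|c|$.

Condition on $c$ and on $j\notin Z$. Each pool counted in $w(j\mid c)$ meets $X-j$ with probability at most $2(s-1)\tau$. For $j$ to lie in $R$, pools carrying more than half of this weight must meet $X-j$. By Markov's inequality,
$$\Pr[j\in R\setminus Z]\le4(s-1)\,\mathbb E\tau\le8/\ln n.$$

*Case 2: $j\in Z$ and $|Z|<\sqrt{nd}$.* This has probability at most $2\sqrt{d/n}$.

*Case 3: $j\in Z$ and $|Z|\ge\sqrt{nd}$.* Condition on $(c,i,a)$ with $|Z|\ge\sqrt{nd}$. Then $B$ is a uniform subset of $Z$ of a fixed size, at most $s$. Let $\alpha=s/(2L)\le1/2$, and let $Q$ be the product of the distributions
$$Q_t=(1-\alpha)W_t(\cdot\mid x_t(a))+\alpha W_t(\cdot\mid1-x_t(a)).$$
The distribution $Q$ does not depend on $B$. We compare it with $P_{g-i}$, whose factors are $P_t=W_t(\cdot\mid x_t(g-i))$.

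If $x_t(g-i)=x_t(a)$, then $\mathrm{KL}(P_t\|Q_t)\le-\ln(1-\alpha)\le2\alpha$. For the other tests, we use
$$u\ln u-u+1\le\big(9+4\ln(1/\alpha)\big)(\sqrt u-1)^2,\qquad0\le u\le1/\alpha.$$
For $u\le4$ this holds because the left side is at most $(u-1)^2$. For $u>4$ it holds because $u\le4(\sqrt u-1)^2$. Apply it with $u=P_t(y)/Q_t(y)$ and average over $y\sim Q_t$. Since $Q_t$ lies pointwise between the two output distributions of $W_t$, we have $\sum_y(\sqrt{P_t(y)}-\sqrt{Q_t(y)})^2\le2h_t$. Thus
$$\mathrm{KL}(P_t\|Q_t)\le2h_t\big(9+4\ln(1/\alpha)\big).$$

Suppose $i\in R$. The tests with $x_t(g-i)\ne x_t(g)$ have total weight at most $K$. Those with $x_t(g)\ne x_t(a)$ have total weight at most $\sum_{v\in B}w(v\mid c)\le2Ks$. Hence
$$\mathrm{KL}(P_{g-i}\|Q)\le\Delta:=s+6Ks\big(9+4\ln(2L/s)\big).\tag{8}$$

Let $N(B,y)=|B\cap\mathcal D(\omega,y)|$ if $|\mathcal D(\omega,y)|\le2d$, and $N(B,y)=0$ otherwise. Put $\theta=\frac12\ln(n/d)$. Any $r$ given individuals all lie in $B$ with probability at most $(s/|Z|)^r$. Expanding the product over the elements of $\mathcal D(\omega,y)$ gives, for every $y$,
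$$\mathbb E_B\exp(\theta N(B,y))\le\big(1+\exp(\theta)s/|Z|\big)^{2d}\le\exp(2s).\tag{9}$$

For each $B$, the variational inequality for relative entropy gives
$$\theta\,\mathbb E_{P_{g-i}}N\le\mathrm{KL}(P_{g-i}\|Q)+\ln\mathbb E_Q\exp(\theta N),$$
and the last term is nonnegative. Multiply by $\mathbf 1_{i\in R}$ and average over $B$. By (8), (9), and Jensen's inequality,
$$\theta\,\mathbb E[\mathbf 1_{i\in R}N]\le\Delta+2s.$$

The event $\mathsf{ok}$ implies $|z|\le2d$, and $j$ is uniform in $X$ given everything else. So Case 3 contributes at most $(\Delta+2s)/(\theta s)$ to $p$. This is $O(K/\Gamma)$, because $\ln(2L/s)\le\ln(2L/d)+2\ln\ln n$.

Finally, $\Gamma\le2\ln(n/d)$, so Cases 1 and 2 contribute $O(1/\Gamma)$. ∎

**Lemma 9 (Lower bounds of Theorem 3).** *Bounds (2) and (3) hold.*

**Proof.** The vectors $x(g-i)$ and $x(g-j)$ differ exactly in the tests whose pools meet $g$ only in $i$ or only in $j$. Using $\min\{u,u'\}\le\sqrt{uu'}$ and the independence of the results given $\omega$,
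$$\sum_y\min\{P_{g-i}(y),\exp(\varepsilon_2)P_{g-j}(y)\}\le\exp\big(\varepsilon_2/2-w(i\mid g-i)-w(j\mid g-j)\big).\tag{10}$$
The left side is also at most 1, so (1) yields
$$1-\delta\le\Pr[i,j\in R]+\exp(\varepsilon_2/2-K).$$
Take $K=1+\varepsilon_2/2+\ln(2+\Gamma)$. Lemmas 2 and 8 give (2).

Now suppose the collector uses no coins and $\delta<1$. Take $K=1+\varepsilon_2/2-\ln(1-\delta)$. By (1) and (10), $R=g$ for every $g$. Thus
$$p=\Pr[\mathsf{ok},\ j\in z]\ge(1-\varepsilon_1)(1-\beta/d).$$
Lemma 8 gives $K\ge c_0(1-\varepsilon_1)(1-\beta/d)\Gamma$, which is (3). ∎

## VI. Conclusion and Future Research

Once the collector's coins are disclosed, subset retrieval and group testing have different limits. At zero error and for large $n$, noiseless pooling achieves roughly the square of the value of $1-\delta$ available to a database. Reaching even half of that non-adaptively can require far more tests than there are individuals. In the regimes of Theorem 3, assay noise repairs the loss for adaptive schemes but not for economical non-adaptive ones.

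Two quantitative questions remain. The exponents in Theorem 2 differ by logarithmic factors for small $\beta$; for $\beta=1$ they are of order $d/\ln d$ and $d\ln d$. Also, for fixed $\beta/d$, Theorem 3 does not identify the exact power of $n/d$ at which assay noise begins to help a non-adaptive scheme.
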